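# Decentralized Scheduling at Zero Slack: Tight QoS Regret of Multi-Player Bandits under a Worst-Case Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized multi-player bandits in which every player has a Quality of Service (QoS) target, and the targets may use up all of the capacity. Suppose an algorithm has QoS regret $\tilde O(T^a)$ uniformly over feasible instances. We determine how slowly its regret can grow on a fixed instance with no slack. For $1/2<a<1$, the optimal rate is $\Theta(\log\log T)$. For the minimax exponent $a=1/2$, it is $\Theta(\sqrt{\log T})$ over regular instances, which are all but a null set, and $\Theta(\log T/\log\log T)$ over all instances. A central controller can combine an $\tilde O(\sqrt T)$ guarantee with bounded regret on every feasible instance, so these rates measure the cost of coordination.

## Introduction

In the model of Liu and Fang (2024), $N$ players share $K$ arms, interact only through collisions, and each want a prescribed average reward. The difficulty is governed by the slack $\Delta$, the largest margin by which all targets can be exceeded together. Liu and Fang obtain bounded QoS regret for known $\Delta>0$, and $O(\log T\log\log T)$ regret for unknown $\Delta>0$. Both bounds contain terms exponential in $1/\Delta^2$. They exclude $\Delta=0$ on the grounds that random fluctuations make the regret grow there.

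Yet $\Delta=0$ describes a fully booked system, and players who do not know $\Delta$ need a guarantee that survives as $\Delta\to0$. We therefore ask:

*If an algorithm has regret $\tilde O(T^a)$ on all feasible instances, how slowly can its regret grow on a fixed instance with $\Delta=0$?*

The table gives the optimal rate over each class of instances. Roughly, an instance is regular if one smooth formula gives an optimal schedule for all nearby instances.

| Algorithm and uniform guarantee | $\Delta>0$ | $\Delta=0$, regular | $\Delta=0$, arbitrary |
|---|---|---|---|
| Centralized, $\tilde O(\sqrt T)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| Decentralized, $\tilde O(\sqrt T)$ | $O(1)$ | $\Theta(\sqrt{\log T})$ | $\Theta(\log T/\log\log T)$ |
| Decentralized, $\tilde O(T^a)$, $\frac12<a<1$ | $O(1)$ | $\Theta(\log\log T)$ | $\Theta(\log\log T)$ |

QoS regret depends only on the expected schedule, so a controller can neutralize fluctuations by removing bias. Decentralized players must also compare their estimates. Each comparison costs collisions, which cannot be repaid at zero slack. A comparison at time $t$ misses overloads of order $t^{-1/2}$, so the next is due by about time $t^{1/(2-2a)}$. At a regular instance, $m$ samples of the unused arms allow each deadline to be stretched by a factor $e^{\Theta(m)}$. When $a=1/2$, $m$ comparisons then last $e^{\Theta(m^2)}$ rounds, which explains the rate $\sqrt{\log T}$.

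**Contributions.**

(a) We give a decentralized algorithm that attains the last two rows without knowing $\Delta$ or $T$ (Theorem 1). Its centralized version attains the first row (Theorem 2).

(b) We prove matching lower bounds on almost every instance of two explicit families (Theorems 3 and 4).

**Other related works.** Bounded regret is known for one player who knows the best mean (Bubeck, Perchet, and Rigollet 2013), for QoS targets met by a single matching (Bistritz et al. 2021), and for satisficing with knapsacks (Feng, Ma, and Zhu 2026). Time-sharing with positive slack is studied by Sentenac, Boursier, and Perchet (2021), who introduced dominant mappings, and by Bistritz and Bambos (2022). For total-reward regret, signaling by collisions lets players match a controller (Boursier and Perchet 2019), in contrast with our separation.

Several of our tools are borrowed. Debiasing by Taylor expansion on split samples is a known statistical technique (see Koltchinskii and Li 2023). Doubly exponential time grids come from batched bandits (Perchet et al. 2016), and optimistic linear programs from Agrawal and Devanur (2014). Our messages use pulse-position modulation. The lower bounds combine the cut-and-paste argument of communication complexity with an identity in the spirit of linearity testing (Blum, Luby, and Rubinfeld 1993).

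## Our Model

We use the model of Liu and Fang (2024), with $N\le K$. Players have a common clock and shared randomness. They know $N$ and their own indices, which that paper obtains by an initialization of finite expected length.

**Rewards setting.** A player $n$ who is alone on arm $i$ receives an independent sample from a fixed law on $[0,1]$ with unknown mean $\mu_{n,i}$. Colliding players receive zero. Let $S_t^n$ be her reward in round $t$.

**Feedback setting.** Player $n$ knows her target $\gamma_n\in[0,1]$. She observes only her own rewards and collisions.

**Objective.** The QoS regret is
$$R(T)=\sum_{t=1}^T\max_n\big(\gamma_n-\mathbb E[S_t^n]\big)^+ .$$
Put $\theta_{n,i}=\mu_{n,i}-\gamma_n$. After adding $K-N$ virtual players, a randomized schedule is a matrix $P$ in the set $\mathbb B_K$ of doubly stochastic matrices. Define
$$g(\theta,P)=\min_{n\le N}\sum_i\theta_{n,i}P_{n,i},\qquad \Delta(\theta)=\max_{P\in\mathbb B_K}g(\theta,P).$$
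An instance is *feasible* if $\Delta\ge0$.

**Definition 1** *An algorithm is **$a$-safe** if there is a constant $C$ such that $R(T)\le CT^a\ln^CT$ for all $T\ge3$ and all feasible instances.*

The exponent $1/2$ cannot be improved in general, since the model contains single-player bandits with known best mean (Bubeck, Perchet, and Rigollet 2013). Fix $a\in[1/2,1)$ and set
$$q=\frac1{2(1-a)},\qquad d=\lceil2q\rceil+6.$$
In the upper bounds, $O(\cdot)$ hides constants depending on $N,K,d$, while $O_\theta(\cdot)$ may also depend on $a$ and the instance. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_E$ for its restriction to a set $E$ of entries.

## Algorithms and Main Results

To *play* $P$, the players use shared randomness to draw a fresh permutation with mean $P$ in each round. The *loss* of a round is $(-g(\theta,P))^+$ if some $P$ is played without a deliberate collision, and $1$ otherwise.

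Player $n$ converts each reward sample $x$ into a $\pm1$ coin with mean $x-\gamma_n$. Her coins on arm $i$ are then independent with mean $\theta_{n,i}$, and an estimate from $M$ coins is described by an integer in $\{0,\dots,M\}$.

### Design of Local Dominant Mappings

At zero slack a feasible schedule can depend discontinuously on $\theta$. We therefore use finitely many local mappings.

**Definition 2** *A **chart** is a smooth map $\phi:U_\phi\to\mathbb B_K$ with constant support, where $U_\phi\subseteq\mathbb R^{N\times K}$ is open. Let $E_\phi$ be the set of pairs $(n,i)$ in this support with $n\le N$. We require that $\phi(\theta)$ and membership in $U_\phi$ depend only on the entries of $\theta$ in $E_\phi$. Write $h_\phi(\theta)=g(\theta,\phi(\theta))$. The chart is **optimal at** $\theta$ if $\theta\in U_\phi$ and $h_\phi(\theta)=\Delta(\theta)$.*

**Lemma 1** *There is a finite family of charts containing an optimal chart at every $\theta$.*

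*Proof.* The number $\Delta(\theta)$ is the maximum of $v$ over $P\in\mathbb B_K$, $y\in\mathbb R^N_{\ge0}$ and $v\in\mathbb R$, subject to
$$\Gamma_\theta(P,y,v):=\Big(\sum_i\theta_{n,i}P_{n,i}-y_n-v\Big)_{n\le N}=0.$$
For a set $J$ of coordinates of $(P,y)$, let $Y_J$ be the affine space of triples for which $P$ has unit row and column sums and $(P,y)$ vanishes outside $J$. Discard $J$ if $Y_J$ is empty. Let $U_J$ consist of those $\theta$ for which $\Gamma_\theta$ is injective on $Y_J$ and the minimizer of $\|\Gamma_\theta\|_2$ on $Y_J$ is positive on $J$. This set is open. The $P$-part of the minimizer is a rational function of $\theta$, and it is a chart.

The linear program has an optimal vertex. Let $J$ be the support of its $(P,y)$-part. If $\Gamma_\theta$ were not injective on $Y_J$, we could move feasibly from the vertex in two opposite directions. Hence $\theta\in U_J$, and the chart returns this vertex's matrix. ∎

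From now on, charts are taken from this family.

**Definition 3** *An instance is **regular** if one chart is optimal throughout a neighborhood of its $\theta$.*

The sets on which the individual charts are optimal are semialgebraic and cover the space. Irregular points lie on their boundaries, so they form a null set. This set is invariant under adding a constant to all entries of $\theta$. Thus, if $\theta$ is drawn from a density and then shifted to make $\Delta=0$, it is almost surely regular.

### Algorithm for Unknown $\Delta\ge0$

We need two subroutines.

**Lemma 2** *While a common matrix is being played, one player can send another a symbol in $\{0,\dots,M\}$ using $M+1$ rounds and one collision. Given the past, the collision round is uniformly distributed.*

*Proof.* The sender adds a shared uniform shift to the symbol modulo $M+1$. In the resulting round she pulls the receiver's arm. ∎

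To *publish* a number is to send it to each other player in turn.

**Lemma 3** *For $m\ge2$ there is a decentralized routine that lasts at least $m^2$ rounds and has expected total loss $O(m\log m)$ on every feasible instance.*

*Proof.* Sample each pair $m$ times, and then run $m$ batches. Before each batch, publish all coin totals bit by bit, in $O(\log m)$ rounds. Give a pair with $c$ samples the width $w=\sqrt{10\ln m/c}$. Play for $m$ rounds a matrix $P$ that maximizes $g$ at the estimates plus widths.

With probability $1-O(m^{-3})$, all confidence intervals hold. Feasibility then gives $-g(\theta,P)\le2\sum_{n,i}P_{n,i}w_{n,i}$. In expectation, $mP_{n,i}$ can be replaced by the number of new pulls of the pair. Its count goes from $c$ to some $c'\le2c$, and $(c'-c)/\sqrt c\le3(\sqrt{c'}-\sqrt c)$. Summing gives loss $O(m\sqrt{\log m})$. Initial sampling and publishing add $O(m\log m)$. ∎

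The algorithm runs stages $s=s_0,s_0+1,\dots$, where $s_0$ is a large constant. Each stage uses fresh samples and fresh randomness.

> **Algorithm 1: stage $s$, with $m=2^s$**
> 1. *Exploration.* Sample each pair $m$ times and publish the estimate $\hat\theta$. This takes $O(m)$ rounds.
> 2. *Selection.* Choose an admissible chart. If there is none, go to step 4.
> 3. *Consensus.* Run epochs $k=1,2,\dots$ until a test fails.
> 4. *Fallback.* If the stage has lasted fewer than $m^2$ rounds, run the routine of Lemma 3.

**Selection phase.** A chart $\phi$ is *admissible* if the box $B=\{\vartheta:\|\vartheta-\hat\theta\|_{E_\phi}\le1/s\}$ lies in $U_\phi$ and, on $B$, its nonzero entries are at least $1/s$ and its partial derivatives of orders $1,\dots,d$ are at most $s$ in absolute value. Its *radius* is the largest $\rho\in[0,1]$ such that it is optimal at every $\vartheta$ with $\|\vartheta-\hat\theta\|<\rho$.

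The players choose an admissible chart maximizing $h_\phi(\hat\theta)$. Ties go to the larger radius, and then to a fixed order. Write $\phi,E,B,h,\rho$ for the chosen objects, and set
$$W=e^{m\rho^2/4},\qquad M_1=\lceil m/s\rceil,\qquad M_{k+1}=\big\lceil M_k^q\min\{W\ln M_k,\;M_k\}\big\rceil,\qquad \epsilon_k=\sqrt{\frac{2d\ln M_k}{M_k}}. \tag{1}$$
For large $s_0$ we have $3M_k\le M_{k+1}\le2M_k^{q+1}$, $\epsilon_k\le s^{-3}$ and $s=O(\log M_k)$. On $B$ the function $h$ is $O(s)$-Lipschitz, and hence $s^2$-Lipschitz.

**Consensus phase.** Set $P_1=\phi(\hat\theta)$. In epoch $k$, play $P_k$ for $4sdM_k$ rounds. From disjoint groups of $M_k$ new coins per pair in $E$, form estimates $\theta^0,\dots,\theta^{d-1}$. Publish them while continuing to play $P_k$, sending arbitrary values if coins are missing. This costs $O(1)$ collisions. Then apply these tests in order:

- **(T0)** Each pair in $E$ supplied at least $dM_k$ coins.
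- **(T1)** $\|\theta^0-\hat\theta\|_E\le1/(2s)$.
- **(T2)** $\|\theta^j-\theta^0\|_E\le2\epsilon_k$ for all $j$.
- **(T3)** $h(\theta^0)\ge-s^2\epsilon_k$ if $k<m$, and $h(\theta^0)>s^2\epsilon_k$ if $k\ge m$.

If all four pass, set
$$P_{k+1}=\sum_{j=0}^{d-1}\frac1{j!}D^j\phi(\theta^0)\big[\theta^1-\theta^0,\dots,\theta^j-\theta^0\big]. \tag{2}$$
The terms with $j\ge1$ have zero row and column sums and vanish outside the support of $\phi$. Their total size is $O(s\epsilon_k)\le1/(2s)$. Thus $P_{k+1}$ is doubly stochastic, with entries at least $1/(2s)$ on $E$. In particular, (T0) fails with probability $O(e^{-dM_k/4})$, by the Chernoff bound.

### Performance and Analysis

**Theorem 1** *Algorithm 1 has $R(T)=O(T^a\log^6T)$ uniformly over feasible instances. On each fixed feasible instance:*

1. *If $\Delta>0$, then $R(T)=O_\theta(1)$.*
2. *If $a>1/2$, then $\limsup_T R(T)/\ln\ln T=O(1/\ln q)$.*
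3. *If $a=1/2$, then $R(T)=O_\theta(\log T/\log\log T)$.*
4. *If $a=1/2$ and the instance is regular, then $R(T)=O_\theta(\sqrt{\log T})$.*

Define the regret of a random set $\mathcal P$ of rounds as
$$\sum_{t\le T}\max_n\big(\mathbb E[(\gamma_n-S_t^n)\mathbf 1_{t\in\mathcal P}]\big)^+.$$
This is subadditive over disjoint sets. By Jensen's inequality, we may bound it conditionally and then average. The regret of any phase is also at most its expected loss.

Condition on the start of a stage and on $\hat\theta$. This fixes the position of each epoch and its length $L_k=O(sM_k)$. Let $A_k$ be the event that epoch $k$ is played. For a round $t$ of epoch $k$, put $\kappa_t=1/(M_k+1)$ if it is a publishing round, and $\kappa_t=0$ otherwise. The $\kappa_t$ sum to $O(1)$ over an epoch.

**Lemma 4** *Let $k\ge1$.*

*(a) If $\theta\in B$, then for every player $n$ and every round $t$ of epoch $k+1$,*
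$$\mathbb E[(\gamma_n-S_t^n)\mathbf 1_{A_{k+1}}]\le(\kappa_t-h(\theta))\,\mathbb P(A_{k+1})+O(s\epsilon_k^d).$$

*(b) We have $\mathbb P(A_{k+1})=O(\epsilon_k^d)$ if $\theta\notin B$, or if $h(\theta)<-2s^2\epsilon_k$, or if $k\ge m$ and $h(\theta)\le0$.*

*Proof.* Given $A_k$ and (T0), the estimates of epoch $k$ are independent and unbiased. By Hoeffding's inequality, each is within $\epsilon_k$ of $\theta$ on $E$ except with probability $O(M_k^{-d})=O(\epsilon_k^d)$. In each case of (b), such an accurate $\theta^0$ fails (T1) or (T3).

For (a), inaccurate values of $\theta^0$ contribute $O(\epsilon_k^d)$. Condition on an accurate value that passes (T1) and (T3). By multilinearity and independence, the mean of the right side of (2) is the Taylor polynomial of $\phi$ about $\theta^0$, evaluated at $\theta$. This equals $\phi(\theta)+O(s\epsilon_k^d)$. The right side of (2) is always $O(s)$, and (T2) fails with probability $O(\epsilon_k^d)$. Therefore
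$$\big\|\mathbb E[(P_{k+1}-\phi(\theta))\mathbf 1_{A_{k+1}}]\big\|=O(s\epsilon_k^d).$$
Under $\phi(\theta)$, every player's shortfall is at most $-h(\theta)$. By Lemma 2, collisions add at most $\kappa_t\mathbb P(A_{k+1})$. ∎

Our choice of $d$ makes the error terms summable:
$$\sum_kL_{k+1}\,s\,\epsilon_k^d=\sum_kO(1/M_k)=O(1). \tag{3}$$
We omit them below.

**Proof of Theorem 1.**

*The uniform bound.* Every completed stage lasts at least $m^2$ rounds. So $O(\log T)$ stages start by time $T$, each with $m=O(\sqrt T)$ and with $O(\log T)$ epochs before time $T$. In one stage, the exploration, the first epoch and the fallback cost $O(m\log m)$. The collisions of later epochs cost $O(\log T)$.

By Lemma 4, there is no further cost unless $\theta\in B$ and $h(\theta)<0$. In that case epoch $k+1$ costs at most $2s^2\epsilon_k\min\{T,L_{k+1}\}$, and it matters only if $M_k\le T$. Since $q(1-a)=1/2$, this cost is at most
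$$2s^2\epsilon_kT^aL_{k+1}^{1-a}=O(Ws^3T^a\log T).$$
Because $h(\theta)<0\le\Delta$, the chart is not optimal at $\theta$, and so $\rho\le\|\hat\theta-\theta\|$. Hoeffding's inequality gives $\mathbb E\exp(m\|\hat\theta-\theta\|^2/4)\le3NK$. Averaging over $\hat\theta$ thus removes the factor $W$. Summing over epochs and stages proves the uniform bound.

*The cost of a stage on a fixed instance.* Choose $\delta\in(0,1)$ smaller than every nonzero value of $|h_\phi(\theta)|$ and of $\Delta-h_\phi(\theta)$, over the charts defined at $\theta$. Consider all epochs after the first, with no limit on the horizon.

- If $\theta\notin B$, they cost $O(1)$.
- If $\theta\in B$ and $h(\theta)=0$, each epoch up to the $m$-th costs $O(1)$. The rest cost $O(1)$ together, by Lemma 4(b).
- If $\theta\in B$ and $|h(\theta)|>\delta$, then epoch $k+1$ contributes only to (3) once $2s^2\epsilon_k<\delta$. For negative $h(\theta)$ this follows from (b), and for positive $h(\theta)$ from (a). The other epochs have $M_k=O_\theta(1)$, and hence total length $O_\theta(1)$.

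Call a stage *successful* if $\|\hat\theta-\theta\|\le m^{-1/4}$ and, in every epoch played, (T0) holds and all estimates are within $\epsilon_k$ of $\theta$ on $E$. This has probability $1-O(m^{-2})$.

Suppose that $s$ exceeds an instance-dependent threshold and that the stage is successful. Then every chart optimal at $\theta$ is admissible. Every admissible chart is defined at $\theta$ and satisfies $|h_\phi(\hat\theta)-h_\phi(\theta)|\le s^2m^{-1/4}<\delta/2$. The selected chart is therefore optimal at $\theta$. All tests with $k<m$ pass, so the stage lasts at least $M_m\ge m^2$ rounds and has no fallback. If $\Delta>0$, all later tests pass too, and the stage never ends.

It follows that every stage has regret $O(m)+O_\theta(1)$, conditionally on its start.

*The number of stages.* By (1),
$$\ln M_m\ge q^{m-1}\qquad\text{and}\qquad M_m\ge(m-1)!. \tag{4}$$
At a regular instance, some chart is optimal within a distance $2\rho_0\le1$ of $\theta$. In a late successful stage, this chart is admissible and optimal at $\hat\theta$. The tie-breaking rule then gives $\rho\ge\rho_0$. The sequence $M_k$ is at least squared at each step until it reaches $W\le e^m$, which takes at most $s$ steps. After that it grows by a factor of at least $W$ per step. Hence
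$$\ln M_m\ge(m-s-1)\,m\rho_0^2/4. \tag{5}$$

Let $s^*$ be an index above the threshold from which every successful stage lasts at least $T$ rounds. A stage $s>s^*$ starts by time $T$ only if its predecessor was unsuccessful, which has probability $O(4^{-s})$. Therefore
$$R(T)\le O(2^{s^*})+O_\theta(s^*).$$
If $\Delta>0$, we can take $s^*$ constant. In the other three cases, (4) and (5) allow $2^{s^*}$ of order $\ln\ln T/\ln q$, $\log T/\log\log T$ and $\sqrt{\log T}/\rho_0$, respectively. ∎

**Theorem 2** *A central controller can achieve $R(T)=O(\sqrt T\log^6T)$ uniformly over feasible instances, together with $R(T)=O_\theta(1)$ on each of them.*

*Proof.* Run Algorithm 1 with $a=1/2$ and no messages, using the first version of (T3) for all $k$. The uniform bound is unchanged. Now $\kappa_t=0$, so the case $h(\theta)=0$ costs $O(1)$ by Lemma 4(a). A late successful stage never ends, so $s^*$ can be taken constant. ∎

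**Remark 1** Algorithm 1 does not gain from starving players on individual sample paths. If $\theta^0$ is accurate and the tests pass, then $g(\theta,P_{k+1})\ge-O(s^2\epsilon_k)$. Since $L_{k+1}=O(sM_k^{q+1})$, the expected total loss is $\tilde O(T^{1-1/(2q+2)})$. A queue's length is at most the total loss plus twice the maximum absolute value of a martingale with bounded increments. The queuing system of Liu and Fang is therefore mean rate stable under Algorithm 1, even at $\Delta=0$.

### Lower Bounds for the $\Delta=0$ Regime

An algorithm can be tailored to a single instance, so we state the lower bounds for almost every member of a family.

**Theorem 3** *Let $3\le N<K$. There are a constant $c>0$ and an $(N-1)$-parameter family of regular instances with $\Delta=0$ such that every $a$-safe decentralized algorithm satisfies, on almost every member,*
$$\limsup_T\frac{R(T)}{\sqrt{\ln T}}\ge c\quad\text{if }a=\tfrac12,\qquad\qquad\limsup_T\frac{R(T)}{\ln\ln T}\ge\frac c{\ln q}\quad\text{if }a>\tfrac12.$$

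**Theorem 4** *For $N=4$ and $K=7$, there is a four-parameter family of instances with $\Delta=0$ such that every $\frac12$-safe decentralized algorithm satisfies $\limsup_TR(T)\ln\ln T/\ln T>0$ on almost every member.*

In both families the targets are fixed, so they may be public, and all means lie in $[0.3,0.7]$. A reward of mean $\mu$ is uniform on $[1/2,1]$ with probability $2\mu-1/2$, and uniform on $[0,1/2]$ otherwise. Two such laws have Kullback–Leibler divergence $O((\mu-\mu')^2)$.

Each player has her own *home* arm, of mean $0.4$ for her. Some other arms are *shared*. All unspecified means are $0.3$. A round is *clean* if every shared arm is pulled by exactly one player and all remaining players are at home.

For a probability vector $\lambda$, the *deficit* of a round is $\sum_n\lambda_n(\gamma_n-\mathbb E[S_t^n\mid\text{actions}])$. The regret is at least the expected total deficit.

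The next lemma shows that clean rounds cannot reveal a small change in one player's means. We write an instance as $(u_1,u_2,u_3)$, listing the mean vectors of three players and holding all other players fixed.

**Lemma 5** *Let $u_1^\pm,u_2',u_3'$ be within $O(\eta)$ of $u_1,u_2,u_3$, respectively, and consider*
$$I_1=(u_1,u_2,u_3),\quad I_2=(u_1^-,u_2',u_3),\quad I_3=(u_1^+,u_2,u_3'),\quad I_4=(u_1,u_2',u_3').$$
*For $t<t'$, the runs on these instances and on $I^+=(u_1^+,u_2,u_3)$ can be coupled so that the following holds outside an event of probability $O(\eta\sqrt t)$. If all rounds in $(t,t']$ are clean on $I_1,\dots,I_4$, then the runs on $I^+$ and $I_1$ take the same actions through round $t'$.*

*Proof.* Use the same random seeds in all runs. Give each player one table of rewards for each of her mean vectors. By Pinsker's inequality and maximal coupling, her tables agree in the first $t$ rounds except with probability $O(\eta\sqrt t)$. When all tables agree, the five runs coincide through round $t$.

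Suppose also that the four runs are clean in $(t,t']$. A player with the same mean vector in two of them sees no collision in this window, so she acts identically in both. Fix a round in the window. Let $X^-,X,X^+$ be the indicator vectors of the shared arm used by player 1 under $u_1^-,u_1,u_1^+$, with zero meaning home.

In each run, the players' indicator vectors sum to the all-ones vector. Add these identities for $I_2$ and $I_3$, and subtract those for $I_1$ and $I_4$. All other players cancel, leaving
$$X^-+X^+=2X.$$
The vectors have entries in $\{0,1\}$, so $X^+=X$.

We now follow the run on $I^+$ by induction over the rounds. Player 1 has her history from $I_3$, and the others have theirs from $I_1$. Since $X^+=X$, their joint action is the clean action of $I_1$. Nobody collides, so the induction continues. ∎

Each of our families is smoothly parameterized by an open set $\mathcal D$ and has two properties:

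- **(F1)** The expected number of unclean rounds up to time $T$ is at most $C_0R(T)$, for a constant $C_0$.
- **(F2)** Locally, the parameters of any two of players $1,2,3$ can be varied freely, and they smoothly determine those of the third.

A *perturbation* changes one parameter of one of these players by $\eta$, in a fixed direction, and leaves everyone else unchanged. For a compact set $F\subset\mathcal D$ of positive measure, let $\bar R(T)$ be the average regret over $F$, and put
$$b=\lceil1000\,C_0\bar R(T)\rceil+1.$$

**Lemma 6** *Fix $F$ and at most two perturbations. There are $c_1,t^*>0$ with the following property. For any integers $t^*\le t_0<\dots<t_b\le T$, there are a window $(t,t']=(t_j,t_{j+1}]$ and an instance in $F$ whose run can be coupled with the run on each of its perturbations, for $\eta=c_1/\sqrt t$, so that with probability at least $0.9$:*

- *the two runs take the same actions through round $t'$;*
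- *the window is clean, and at most $b$ earlier rounds are unclean.*

*Proof.* By (F1), the expected number of unclean rounds, averaged over $F$, is at most $b/1000$. Say that a run *fails* if it has an unclean round in the window or more than $b$ unclean rounds by time $T$. By averaging over windows and Markov's inequality, some window has average failure probability at most $0.002$.

Given a perturbation $u_1\to u_1^+$, use (F2) to determine $u_3'$ from $(u_1^+,u_2)$, then $u_2'$ from $(u_1,u_3')$, and then $u_1^-$ from $(u_2',u_3)$. Perturbations of other players are handled by relabeling. Including the identity, this gives at most seven maps from $F$ to $\mathcal D$. They tend to the identity in $C^1$ as $\eta\to0$.

The images of $F$ have measure tending to that of $F$, and they lie in shrinking neighborhoods of this compact set. So for small $\eta$, at least half of $F$ is mapped into $F$ by all the maps, and their Jacobians are within a factor $1.1$ of one. Some point therefore has images whose failure probabilities sum to at most $7\cdot2.2\cdot0.002<0.05$. Apply Lemma 5, with $c_1$ small enough that its exceptional event has probability at most $0.05$. ∎

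It suffices to prove the claimed rates for $\bar R(T)$, for every $F$ and all large $T$. Indeed, if a bound failed on a set of positive measure, it would fail uniformly for large $T$ on a compact subset of positive measure.

**Proof of Theorem 3.**

*The family.* There is one shared arm. Let $\pi=1/(10N)$ and
$$\mathcal D=\Big\{p\in\big(\tfrac1{2N},\tfrac12\big)^N:\sum_np_n=1\Big\}.$$
Player $n$ has target $0.4+\pi$ and mean $0.4+\pi/p_n$ on the shared arm. Giving her a share $p_n$ of that arm meets her target exactly. With $\lambda=p$, a clean round has deficit zero and any other round has deficit at least $\pi/2$. Hence $\Delta=0$ and (F1) holds. Property (F2) is immediate.

For regularity, use the chart with $y=0$ that is supported on the home arms and the shared arm. One virtual player fills the vacant home, and the other virtual players take the remaining arms. For nearby $\vartheta$, let $\alpha_n>0$ be player $n$'s advantage of the shared arm over her home. The chart returns the unique shares, summing to one, that equalize all margins. The weights $\lambda_n\propto1/\alpha_n$ certify that these shares are optimal.

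*A hidden alternative.* Apply Lemma 6 to the perturbation $p_1\to p_1+\eta$, and call the perturbed vector $p^+$. Its entries sum to $1+\eta$. By continuity there is $\zeta\in(0,1)$ such that the numbers
$$\lambda_n=\frac{p_n^+(1-\zeta)}{1-p_n^+\zeta}$$
sum to one. Then $(1+\eta)(1-\zeta)\le1$, so $\zeta\ge\eta/2$. Also $\lambda_n\le p_n^+\le1/2$.

Form an instance $I'$ from the perturbed instance by raising each player's mean on the next player's home arm, cyclically, to $0.4+\pi\zeta$. This instance is feasible: player $n$ meets her target exactly by using the shared arm a fraction $\lambda_n$ of the time and her improved arm otherwise. With the weights $\lambda$, every round on $I'$ has nonnegative deficit. A clean round, which still uses the original homes, has deficit at least $\pi\zeta/2$.

On the event of Lemma 6, the raised pairs are pulled at most $Nb$ times through round $t'$. Each pull has likelihood ratio at least $1/2$. So on $I'$ the window is clean with probability at least $0.9\cdot2^{-Nb}$. If $t'\ge2t$, then $a$-safety on $I'$ forces
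$$\frac{(t')^{1-a}}{\sqrt t}\le C\,2^{Nb}\ln^CT, \tag{6}$$
with $C$ independent of $T$.

*The case $a=1/2$.* Take $t_j=\lceil\sqrt T\rceil H^j$ with $H=\lfloor T^{1/(3b)}\rfloor$. Suppose $b\le\sqrt{\ln T/(10N)}$. The left side of (6) is $\sqrt H$, whose logarithm is at least $0.5\sqrt{N\ln T}-1$. The logarithm of the right side is at most $0.22\sqrt{N\ln T}+O(\ln\ln T)$. This is impossible for large $T$.

*The case $a>1/2$.* Take $t_j=\lceil\exp(q^{2j}\sqrt{\ln T})\rceil$. Suppose $b\le\ln\ln T/(6\ln q)$. For large $T$ we have $t_b\le T$ and $t_{j+1}\ge2t_j$. The left side of (6) is at least $\frac12\exp((q-1)\sqrt{\ln T}/2)$, while the right side is polylogarithmic in $T$. This is again impossible.

The definition of $b$ turns these two bounds into the claimed bounds on $\bar R(T)$. ∎

The next family has alternatives that need no change to an unused pair. This removes the factor $2^{Nb}$ from (6).

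**Proof of Theorem 4.**

*The family.* The shared arms are $1,2,3$, indexed cyclically, and all targets are $0.5$. Player 4 has mean $0.6$ on arm 1, so she needs half of it. Player $n\le3$ has mean $0.4+\alpha_n$ on arm $n$ and $0.4+\beta_n$ on arm $n+1$. Put
$$f_n(x)=w_n-\frac{0.1-\alpha_nx}{\beta_n},\qquad(w_1,w_2,w_3)=(1,1,\tfrac12).$$
If player $n$ gets a share $x$ of arm $n$ and meets her target exactly, then $f_n(x)$ is the share of arm $n+1$ left for the next of these three players.

The family consists of the parameters near $\alpha_n=\beta_n=0.12$ for which $f_3\circ f_2\circ f_1$ is the identity. At the center, the three maps are translations by $1/6$, $1/6$ and $-1/3$. The map $(\alpha_n,\beta_n)\mapsto f_n$ is a local diffeomorphism onto the affine maps, which gives (F2).

For every $x\in[0,1/2]$, give players $1,2,3$ the shares $x$, $f_1(x)$, $f_2(f_1(x))$ of arms $1,2,3$. Give player 4 half of arm 1, and give the remainder of arm $n+1$ to player $n$. Each of the first three players uses a total share close to $5/6$ and spends the rest at home. All targets are met exactly.

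The slopes $\alpha_n/\beta_n$ multiply to one. So there are a positive probability vector $\lambda$ and positive prices $\pi_1,\pi_2,\pi_3$ with
$$\lambda_n\alpha_n=\pi_n,\qquad\lambda_n\beta_n=\pi_{n+1},\qquad0.2\lambda_4=\pi_1.$$
The weighted mean reward of any round is at most $0.4+\sum_i\pi_i$. The schedules above attain this value, so it equals $0.5$. Deficits are therefore nonnegative, and they are bounded away from zero in unclean rounds. This proves $\Delta=0$ and (F1).

*Two alternatives.* Apply Lemma 6 to the perturbations $\alpha_1\to\alpha_1-\eta$ and $\beta_3\to\beta_3-\eta$. Each lowers one player's mean on arm 1. The first is feasible by the schedule with $x=0$, and the second by the schedule with $x=1/2$. With the same weights, deficits remain nonnegative, and each pull of arm 1 by the affected player has deficit $\Omega(\eta)$.

In the unperturbed instance, the weighted targets of players $1,2,3$ exceed their weighted home rewards by $\pi_1/2+\pi_2+\pi_3$. They can collect $\pi_1$ only if player 1 or player 3 pulls arm 1. The expected number of such pulls in the window is therefore at least $(t'-t)/2-O(R(t'))$. By safety, this is at least $0.4(t'-t)$ when $t'\ge2t$ and $t$ is large.

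One of the two players accounts for at least $0.2(t'-t)$ of these pulls. By Lemma 6, at least $0.1(t'-t)$ remain in expectation under her perturbation. The regret there is $\Omega(t'/\sqrt t)$, so safety forces
$$\sqrt{t'/t}\le C\ln^CT.$$
Take $t_j=\lceil\sqrt T\rceil H^j$ with $H=\lfloor T^{1/(3b)}\rfloor$. Either $H<2$, or this inequality makes $H$ polylogarithmic in $T$. In both cases $b=\Omega(\ln T/\ln\ln T)$. ∎

## Conclusion

At zero slack, random fluctuations alone do not force QoS regret to grow. Under a uniform guarantee, the need to compare estimates does, at the rates $\log\log T$, $\sqrt{\log T}$ and $\log T/\log\log T$ identified here. Our results concern the dependence on $T$. We have not optimized the dependence on $N$ and $K$, we do not claim that chart selection is computationally efficient, and the lower bounds need at least three players.
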